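\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bP}{\mathbf P}
\newcommand{\bT}{\mathbf T}
\newcommand{\bR}{\mathbf R}
\newcommand{\ee}{\mathrm e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

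\title[Exact error and optimality of Gearhart--Koshy acceleration]
{Exact error and optimality of Gearhart--Koshy accelerated Kaczmarz methods for large isotropic random systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Gearhart--Koshy method follows each Kaczmarz sweep with an exact search that uses the last $\tau$ iterates. It converges linearly, but the known bounds do not say how much the search gains, how large $\tau$ should be, or which order of the equations is best. We study these questions for consistent Gaussian matrix and tensor systems and related isotropic models. The dimension tends to infinity, with $\alpha$ equations per unknown and a fixed number $k$ of sweeps. For single rows or slices, a fixed order and full memory, the relative squared error converges to $1/W_k$, where $W_k=\sum_{j=0}^k\ee^{\alpha j}(-\alpha j)^{k-j}/(k-j)!$. If $\alpha\ge1$, a window $\tau=O(\log k/\log\log k)$ reproduces this limit within a factor $1+k^{-12}$. For a fixed number $m$ of Gaussian blocks, $\tau=m$ has exactly the same limit as full memory. At equal cost, no method that combines boundedly many data-independent relaxed sweeps with bounded coefficients beats the full-memory limit. When the number of blocks grows, random reshuffling is strictly worse from the second sweep on. For Gaussian blocks of growing size and a uniformly distributed solution, the full-memory method with a fixed order is asymptotically optimal among all algorithms that access the system through projections.
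\end{abstract}

\maketitle

\section{Introduction}

Large linear systems are often solved by visiting one equation, or one block of equations, at a time. The Kaczmarz method projects the iterate onto the solution set of each block in turn. It applies to matrix systems $Ax=y$ and to tensor systems
\begin{equation}\label{system}
\cA*\mathcal X=\mathcal B,\qquad \cA\in\R^{m\times\ell\times n},\quad \mathcal B\in\R^{m\times p\times n},
\end{equation}
under the $t$-product, where the blocks are the $m$ horizontal slices. The generalized Gearhart--Koshy acceleration \cite{GK,Rieger} replaces the result of each sweep by the point nearest to the solution in the affine hull of that result and the last $\tau$ iterates. It needs no spectral information.

Wang, Sun, Han and Xie \cite{WSHX} recently proved that the resulting method for \eqref{system}, called TKGK, converges linearly under the incremental (IS), shuffle-once (SO) and random reshuffling (RR) orders. Their convergence factor depends on the iterates, and its a priori bound is the factor of the plain method. Their experiments show much more: the gain is large, it saturates at a small $\tau$, and SO is faster than RR.

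In this paper we compute the error of TKGK on large isotropic random systems, and we show that the method is optimal there in two precise senses.

\subsection{Our contribution}
All results concern the consistent random systems of Section~\ref{sec-models}, which have $\alpha$ equations per unknown. The number $k$ of sweeps is fixed while the dimension tends to infinity.

\begin{itemize}
\item[1.] \emph{The exact error.} Under IS or SO with full memory, the relative squared error converges to an explicit number $1/W_k$ (Theorem~\ref{thm-exact}). If $m\to\infty$ and $\alpha>1$, it decays like $q^k$, where $q<1$ solves $q=\ee^{\alpha(q-1)}$. One has $q\le\alpha^{-2}$, whereas conjugate gradients on the normal equations has factor $\alpha^{-1}$ per pass over the matrix.

\item[2.] \emph{The truncation parameter.} For a fixed number $m$ of blocks, the window $\tau$ attains this limit at every sweep if and only if $\tau\ge m$. If $m\to\infty$ and $\alpha\ge1$, a window of length $O(\log k/\log\log k)$ attains it within a factor $1+k^{-12}$, uniformly in $\alpha$ (Theorem~\ref{thm-window}). This gives square-root acceleration for the truncated method with a nonsymmetric sweep.

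\item[3.] \emph{Optimality and the order.} No method built from boundedly many data-independent relaxed sweeps and bounded affine combinations beats $1/W_k$ with $km$ projections. If $m\to\infty$, TKGK under RR is strictly worse for every $\tau$ and every $k\ge2$ (Theorem~\ref{thm-sweep}). For Gaussian blocks whose size tends to infinity, however slowly, and a uniformly distributed solution, the lower bound holds for every algorithm that makes $km$ projection queries (Theorem~\ref{thm-oracle}).
\end{itemize}

These results rest on one identity, Lemma~\ref{lem-free}. For freely independent projections we find the best affine combination of all the products that a given schedule of projections can produce. For the cyclic schedule this combination is a polynomial in the sweep operator, so a single search per sweep finds it.

\subsection{Related work}
The line search of Gearhart and Koshy \cite{GK} was analyzed in \cite{BDHP} and extended to affine subspaces in \cite{Tam}. Rieger \cite{Rieger} introduced the search over several iterates. Hegland and Rieger \cite{HR} identified its full-memory version as a Krylov method and proved a conjugate gradient bound for symmetric sweeps. Their comparison with Craig's method is numerical. The tensor formulation and the Gram--Schmidt implementation for general $\tau$ are from \cite{WSHX}.

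Exact average-case error curves are known for Krylov and gradient methods on symmetric random matrices \cite{DT,PT,PS}. There the optimal polynomial is a reproducing kernel of the limiting spectral measure. We borrow this viewpoint, but the Kaczmarz sweep is not normal, and our kernel is noncommutative. We use Voiculescu's asymptotic freeness \cite{Voi,CS}. De Sa, Ahle, Bulatov and R\'e \cite{DABR} also pass to free projections in their analysis of shuffle-once sampling.

Our lower bounds have several relatives. Approximate message passing is optimal among first-order methods that use the whole matrix at each step \cite{CMW}. For message passing with partial updates in rank-one estimation, Rossetti, Nazer and Reeves \cite{RNR} obtain a state evolution governed by the last update times, and they observe an advantage of round-robin updates. Conditioning a random matrix on past queries is a standard technique \cite{BM,BHSW}. The extremal role of the cyclic schedule parallels the fact that cyclic words have the most distinct subsequences \cite{Chase}. To our knowledge, neither an exact error curve nor optimality beyond its own Krylov space has been established for the Gearhart--Koshy method with a nonsymmetric sweep.

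\subsection{Organization}
Section~\ref{sec-prelim} describes the method and the random systems. Section~\ref{sec-exact} gives the limiting error and treats truncation. Section~\ref{sec-opt} contains the optimality results, and Section~\ref{sec-concl} lists what remains open. All proofs are in the Appendix.

\section{Preliminaries}\label{sec-prelim}

\subsection{Basic notation}
We write $x$ for the unknown, whether it is a vector or a tensor, and $\|x\|$ for its Euclidean or Frobenius norm. The right-hand side is generated by a point $x^*$. Let $Q_i$ be the orthogonal projection onto the row space of block $i$. For \eqref{system}, $Q_ix=\cA_{i::}^\dagger*\cA_{i::}*x$. The Kaczmarz step for block $i$ is
\[
\cP_i(x)=x-Q_i(x-x^*),
\]
and $\cP_\pi=\cP_{\pi(m)}\circ\dots\circ\cP_{\pi(1)}$ for a permutation $\pi$. Given a starting point $x^0\ne x^*$, put
\[
v=\frac{x^0-x^*}{\|x^0-x^*\|},\qquad \err(x)=\frac{\|x-x^*\|^2}{\|x^0-x^*\|^2}.
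\]
The symbol $o_P(1)$ denotes a quantity that tends to zero in probability.

\subsection{The accelerated Kaczmarz method}
For $\tau\in\{1,2,\dots\}\cup\{\infty\}$ and $j_k=\max\{k-\tau+1,0\}$, TKGK is the iteration
\begin{equation}\label{tkgk}
x^{k+1}=\arg\min\bigl\{\|x-x^*\|:\ x\in\operatorname{aff}\{x^{j_k},\dots,x^k,\cP_{\pi_k}(x^k)\}\bigr\}.
\end{equation}
Under IS every $\pi_k$ is the identity. Under SO they all equal one uniform permutation, and under RR they are independent and uniform. The permutations are independent of the system.

The search spaces lie in $x^0+\sum_i\operatorname{range}Q_i$. On this set the squared distances to any two solutions differ by a constant, so \eqref{tkgk} does not depend on which solution is called $x^*$. By \cite[Section 4]{WSHX}, until a solution is reached the iterates satisfy
\begin{equation}\label{gs}
d_k=\cP_{\pi_k}(x^k)-x^k,\qquad
u_k=d_k-\sum_{i=j_k}^{k-1}\frac{\langle u_i,d_k\rangle}{\|u_i\|^2}u_i,\qquad
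x^{k+1}=x^k+\frac{\gamma_k}{\|u_k\|^2}u_k .
\end{equation}
Here $2\gamma_k$ is $\|d_k\|^2$ plus the sum of the squared lengths of the $m$ steps of the sweep. Thus the method uses the system only through the maps $\cP_i$.

\subsection{Random systems}\label{sec-models}
We consider three models. In each, $(x^0,x^*)$ is independent of $(Q_1,\dots,Q_m)$, the dimension $\ell$ tends to infinity, and $m\theta\to\alpha\in(0,\infty)$, where $\theta$ is the relative rank of $Q_i$.
\begin{itemize}
\item[(T)] \emph{Gaussian tensors.} The tensor $\cA$ in \eqref{system} has independent standard normal entries, and $\theta=1/\ell$. The sizes $n$ and $p$ are arbitrary and may vary with $\ell$. The case $n=p=1$ is the classical Kaczmarz method.
\item[(B)] \emph{Gaussian blocks.} The blocks are independent standard Gaussian $b\times\ell$ matrices, and $\theta=b/\ell$. Either $m\to\infty$, or $m\ge2$ is fixed and $\alpha<m$.
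\item[(U)] \emph{Isotropic rows.} Here $Q_i=a_ia_i^\top$ and $\theta=1/\ell$, where the $a_i\in\R^\ell$ are independent unit vectors with
\[
\max_i\sup_{\|M\|\le1}\E\,\bigl|a_i^\top Ma_i-\ell^{-1}\operatorname{Tr}M\bigr|\to0 .
\]
Normalized random sign vectors are an example. In this model we also assume that $v$ is uniform on the unit sphere.
\end{itemize}

\section{The exact error of Gearhart--Koshy acceleration}\label{sec-exact}

Let $f(u)=\sum_jf_ju^j$ be the limit of $(1-\theta+\theta u)^m$, that is,
\[
f(u)=\ee^{\alpha(u-1)}\quad\text{if }m\to\infty,\qquad
f(u)=\Bigl(1+\frac{\alpha}{m}(u-1)\Bigr)^m\quad\text{if $m$ is fixed}.
\]
Define polynomials $F_k$ and numbers $W_k$ by
\begin{equation}\label{defF}
\sum_{k\ge0}F_k(z)u^k=\frac{f(u)}{f(u)-uz},\qquad W_k=F_k(1).
\end{equation}

\subsection{Convergence analysis}

\begin{theorem}\label{thm-exact}
Run TKGK under IS or SO in model {\rm(T)}, {\rm(B)} or {\rm(U)}. For all fixed $k$ and $\tau$, $\err(x^k)$ converges in probability to a number $\cE_{k,\tau}\ge1/W_k$ that depends only on $f$, $k$ and $\tau$. Moreover,
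\[
\cE_{k,\tau}=\frac1{W_k}\qquad\text{whenever }k\le\tau+1,
\]
and in particular for every $k$ when $\tau=\infty$. For finite $\tau$, equality holds for every $k$ if and only if $m$ is fixed and $\tau\ge m$.
\end{theorem}

The next result describes $W_k$ when the number of blocks grows. Formula \eqref{erlang} is, up to a constant factor, Erlang's waiting-time formula for a queue with constant service times \cite{Erlang}.

\begin{prop}\label{prop-W}
If $m\to\infty$, then
\begin{equation}\label{erlang}
W_k=\sum_{j=0}^k\frac{(-\alpha j)^{k-j}}{(k-j)!}\,\ee^{\alpha j},
\end{equation}
and this sequence is strictly increasing. Suppose also that $\alpha\ge1$, and let $q\in(0,1]$ be the smallest positive root of $q=\ee^{\alpha(q-1)}$. Then $q\le\alpha^{-2}$ and, with $W_{-1}=0$,
\begin{equation}\label{increments}
q^{-k}\le W_k-W_{k-1}\le \ee\,q^{-k}\qquad(k\ge0).
\end{equation}
\end{prop}

\begin{remark}\label{rem-craig}
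Take $n=p=1$ in model (T). One step of Craig's method multiplies once by $A$ and once by $A^\top$, which costs as much as a sweep. Its limiting error is the Christoffel function at zero of the Marchenko--Pastur law of $A^\top A/\ell$; compare \cite{PS,PT}. The monic orthogonal polynomials of this law have squared norms $\alpha^j$ and values $(-\alpha)^j$ at zero, so that error is $1/\sum_{j\le k}\alpha^j$. For $\alpha>1$, Proposition~\ref{prop-W} gives
\[
\frac1{W_k}\le\frac1{\sum_{j\le k}\alpha^{2j}}.
\]
Hence the exponential decay rate of the limiting TKGK error is at least twice that of Craig's method. The ratio of the two rates grows like $\alpha/\log\alpha$ as $\alpha\to\infty$.
\end{remark}

\subsection{Choice of the truncation parameter}
By Theorem~\ref{thm-exact}, a short recurrence is exact in the limit when $m$ is fixed. This does not contradict the Faber--Manteuffel theorem \cite{FM}, which concerns a fixed matrix and all starting vectors. When $m\to\infty$ no finite window is exact, but the loss is factorially small.

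\begin{theorem}\label{thm-window}
There is an absolute constant $C_0\ge1$ with the following property. In the setting of Theorem~\ref{thm-exact}, let $m\to\infty$ and $\alpha\ge1$. If $k\ge1$ and $\tau!\ge C_0k^{10}$, then
\[
1\le W_k\,\cE_{k,\tau}\le1+\frac{C_0k^8}{(\tau!)^2}\le 1+k^{-12}.
\]
\end{theorem}

\begin{remark}
For $\alpha>1$ let $\kappa=(\sqrt\alpha+1)/(\sqrt\alpha-1)$, the limiting condition number of a Gaussian matrix. Then $q\le(\frac{\kappa-1}{\kappa+1})^4\le\ee^{-8/\kappa}$. Given $\varepsilon\in(0,1)$, choose
\[
k=\Bigl\lceil\frac\kappa8\log\frac3\varepsilon\Bigr\rceil
\]
and the least $\tau$ with $\tau!\ge C_0k^{10}$. Then $\cE_{k,\tau}\le2q^k<\varepsilon$, so $\err(x^k)\le\varepsilon$ with probability tending to one. The number of sweeps is proportional to the square root of the condition number $\kappa^2$ of the normal equations. The method stores only $O(\log k/\log\log k)$ vectors.
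\end{remark}

\section{Optimality of Gearhart--Koshy acceleration}\label{sec-opt}

\subsection{Comparison with other sweep methods}
A projection onto a single hyperplane reveals that equation, so an unrestricted algorithm could read the system in one pass and solve it by elimination. For single rows or slices we therefore compare within a class of methods.

\begin{definition}
A \emph{relaxed sweep} is a composition of maps $x\mapsto x+\omega(\cP_i(x)-x)$ with distinct indices $i$, each with its own $\omega\in[0,2]$. Its cost is the number of these maps. A \emph{sweep method} uses a fixed number of relaxed sweeps, chosen independently of the system, $x^0$ and $x^*$. Each is applied to an affine combination of $x^0$ and the earlier results. The output is an affine combination of $x^0$ and all the results. The coefficients may depend on the system in any way, but they are bounded in probability as $\ell\to\infty$.
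\end{definition}

The class contains every polynomial acceleration, with bounded coefficients, of forward, relaxed or symmetric \cite{BE} sweeps. It also allows partial sweeps and changing orders.

\begin{theorem}\label{thm-sweep}
Fix $k$ and consider model {\rm(T)}, {\rm(B)} or {\rm(U)}.
\begin{itemize}
\item[(i)] The output $\hat x$ of any sweep method of total cost at most $km$ satisfies
\[
\err(\hat x)\ge1/W_k-o_P(1).
\]
\item[(ii)] Let $m\to\infty$. For every $\tau$, TKGK under RR satisfies $\liminf\E\,\err(x^k)\ge1/W_k^{\rm RR}$, where
\[
W_0^{\rm RR}=1,\qquad W_{k+1}^{\rm RR}=\ee^\alpha W_k^{\rm RR}-\frac{\ee^\alpha-1}{\alpha}\bigl(W_k^{\rm RR}-1\bigr).
\]
One has $W_k^{\rm RR}<W_k$ for all $k\ge2$. If $\alpha>1$, the growth factor $\ee^\alpha-(\ee^\alpha-1)/\alpha$ of $W_k^{\rm RR}$ is strictly smaller than $1/q$.
\end{itemize}
\end{theorem}

Table~\ref{tab} evaluates these formulas. The advantage of SO over RR agrees with the deblurring experiment in \cite{WSHX}, although that system is not covered by our models.

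\begin{table}[ht]
\centering
\caption{Reciprocal of the limiting relative squared error after $k$ passes over a Gaussian matrix with $\alpha=2$, computed from the formulas.}\label{tab}
\begin{tabular}{lrrrr}
\toprule
& $k=1$ & $k=2$ & $k=3$ & $k=4$\\
\midrule
TKGK under IS or SO, $\tau\ge3$ & 7.39 & 39.8 & 199.8 & 987.3\\
TKGK under RR, any $\tau$ (upper bound) & 7.39 & 34.2 & 146.6 & 618.1\\
Craig's method & 3 & 7 & 15 & 31\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with all projection algorithms}
When the blocks grow, no structural restriction is needed. A \emph{projection algorithm} repeatedly chooses an index $i$ and a point $x\in\R^\ell$, and receives $\cP_i(x)$. Its choices and its output are arbitrary measurable functions of the previous answers and an independent random seed. In particular, the order may be adaptive, and memory and arithmetic are unlimited.

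\begin{theorem}\label{thm-oracle}
Consider model {\rm(B)} with $b\to\infty$. Let $x^0=0$, let $x^*$ be uniform on the unit sphere, and fix $k$. The outputs $\hat x$ of any sequence of projection algorithms that make at most $km$ queries satisfy
\[
\liminf_{\ell\to\infty}\E\|\hat x-x^*\|^2\ge\frac1{W_k}.
\]
TKGK under IS or SO attains this bound if $\tau\ge k-1$, or if $m$ is fixed and $\tau\ge m$.
\end{theorem}

The proof also gives a bound in finite dimension; see \eqref{finite}.

\section{Concluding remarks}\label{sec-concl}
On large isotropic random systems, a fixed order together with the full-memory Gearhart--Koshy search is optimal after every sweep, in the senses of Section~\ref{sec-opt}. For $\alpha\ge1$, a very short window is nearly as good.

Our results take $\ell\to\infty$ first, so they do not describe $k\to\infty$ for one fixed system. Theorem~\ref{thm-window} does not determine the decay rate of $\cE_{k,\tau}$ for fixed $\tau$, and its exponents are not optimized. For RR we have only a lower bound on the error. Anisotropic rows and inconsistent systems also remain open.

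\section{Appendix. Proof of the main results}

\subsection{Two lemmas on free projections}
Let $\bQ_1,\dots,\bQ_m$ be freely independent projections in a von Neumann algebra with tracial state $\varphi$, with $\varphi(\bQ_i)=\theta\in(0,1)$. Freeness means that a product of centered polynomials in single $\bQ_i$, with neighboring indices distinct, has trace zero \cite{NS}. Write $\|Y\|_2^2=\varphi(Y^*Y)$ and
\[
\bP_i=1-\bQ_i,\qquad s=\frac{\theta}{1-\theta},\qquad X_i=(1+s)\bP_i-1 .
\]
Then $\varphi(X_i)=0$, $X_i^2=s+(s-1)X_i$ and $\bP_iX_i=s\bP_i$.

A word $w=(w_1,\dots,w_r)$ is \emph{reduced} if neighboring letters differ. Put $|w|=r$ and $X_w=X_{w_r}\cdots X_{w_1}$, with $X_\emptyset=1$. For reduced words, freeness, the formula for $X_i^2$ and induction give
\begin{equation}\label{orth}
\varphi(X_w^*X_{w'})=s^{|w|}\,\mathbf 1_{\{w=w'\}} .
\end{equation}
The $X_w$ are thus linearly independent, so the real unital algebra generated by the $\bQ_i$ is the universal algebra on $m$ idempotents. It has a unital homomorphism $\chi$ to $\R$ with $\chi(\bQ_i)=0$, and $\chi(X_w)=s^{|w|}$.

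Fix a schedule $i_1,i_2,\dots$ of indices. Let $\cL_t$ be the span of the products $\bP_{w_r}\cdots\bP_{w_1}$ over all subsequences $w$ of $(i_1,\dots,i_t)$, including the empty one. Let $\lambda_i(t)$ be the last time up to $t$ at which $i$ occurs, and let $t^-=\lambda_{i_t}(t-1)$. A term indexed by a time that does not exist is zero. Finally, define $\bar\Omega_t=\bar\Omega_t(\theta)$ for $t\ge0$ by
\begin{equation}\label{Obar}
\bar\Omega_t=1+\theta\sum_{j=\max\{1,t-m+1\}}^t\bar\Omega_j .
\end{equation}

\begin{lemma}\label{lem-free}
There are $K_t\in\cL_t$, with $K_0=1$, such that the following hold with $\Omega_t=\chi(K_t)$.
\begin{itemize}
\item[(a)] $\varphi(K_t^*Y)=\chi(Y)$ for all $Y\in\cL_t$. In particular, $\|Y\|_2^2\ge1/\Omega_t$ if $Y\in\cL_t$ and $\chi(Y)=1$.
\item[(b)] $\bP_{i_t}K_{t-1}=(1-\theta)K_t+\theta K_{t^-}$.
\item[(c)] $\Omega_t=1+\theta\sum_i\Omega_{\lambda_i(t)}\le\bar\Omega_t$, with equality for the cyclic schedule.
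\end{itemize}
\end{lemma}

\begin{proof}
Let $\cS_t$ be the set of distinct reduced words that are subsequences of $(i_1,\dots,i_t)$, and put $K_t=\sum_{w\in\cS_t}X_w$. The $X_w$ with $w\in\cS_t$ span $\cL_t$. So (a) follows from \eqref{orth} and the Cauchy--Schwarz inequality.

Let $i=i_t$, and let $Y_t$ be the sum of $X_w$ over the words of $\cS_{t-1}$ that do not end in $i$. Appending $i$ to these words gives exactly the words of $\cS_t$ that end in $i$. Hence
\[
K_t=(1+X_i)Y_t=(1+s)\bP_iY_t .
\]
The words of $\cS_{t-1}$ that end in $i$ are those of $\cS_{t^-}$ that end in $i$, so $K_{t-1}=Y_t+X_iY_{t^-}$. Multiplying by $(1+s)\bP_i$ gives $(1+s)\bP_iK_{t-1}=K_t+sK_{t^-}$, which is (b).

For any $i$, the words of $\cS_t$ that end in $i$ contribute $s\chi(Y_{\lambda_i(t)})=\theta\,\Omega_{\lambda_i(t)}$ to $\Omega_t$. This gives the identity in (c). The times $\lambda_i(t)$ are distinct and $\Omega_t$ is nondecreasing. Thus $\Omega_t$ satisfies \eqref{Obar} with $\le$ in place of $=$, and with equality for the cyclic schedule. Since $\theta<1$, induction completes the proof.
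\end{proof}

A \emph{product of multiplicity $L$} is a product $R$ of factors $I-\omega Q_i$, each with its own deterministic $\omega\in[0,2]$, in which every index occurs at most $L$ times. It is a contraction. We write $\bR$ for the same product of the factors $1-\omega\bQ_i$, with the same $m$ and $\theta$.

\begin{lemma}\label{lem-compare}
In each of the three models and for every fixed $L$,
\[
\sup_R\E\,|\langle Rv,v\rangle-\varphi(\bR)|\to0,
\]
where the supremum is over the products of multiplicity $L$.
\end{lemma}

\begin{proof}
In model (T), take the unitary discrete Fourier transform along the tubes. Each transformed frontal slice of $\cA$ is a real or a circularly symmetric complex Gaussian matrix. On each column of the corresponding slice of $v$, the operator $Q_i$ acts as the rank-one projection given by row $i$. Conditionally on $v$, the number $\langle Rv,v\rangle$ is a fixed convex combination of the same expressions for the normalized columns. So (T) reduces to (B) with $b=1$, over $\R$ or $\mathbb C$. In (B), invariance lets us take $v$ uniform on the sphere, as it is in (U).

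Let $\tr$ be the normalized trace and $\|M\|_1=\tr|M|$. For a uniformly distributed orthonormal pair $y,y'$ and $\|M\|\le1$, the standard moment formulas on the sphere give
\begin{equation}\label{sphere}
\E|\langle My,y\rangle-\tr M|^2\le2/\ell,\qquad \E|\langle My,y'\rangle|^2\le2/\ell .
\end{equation}
We may therefore replace $\langle Rv,v\rangle$ by $\tr R$.

Suppose first that $m$ is fixed. Independent uniformly distributed projections with convergent relative ranks are asymptotically free: the normalized trace of each monomial converges in probability to its free value \cite{Voi,CS}. Only finitely many monomials occur, with bounded coefficients, so the lemma follows.

Now let $m\to\infty$, so that $\theta\to0$. There is $\eta\to0$ such that, for all deterministic $M$ with $\|M\|\le1$,
\begin{equation}\label{compress}
\E\|Q_iMQ_i-(\tr M)Q_i\|_1\le\eta\theta .
\end{equation}
In (U) this is the hypothesis. In (B) the matrix has rank at most $b$, and its expected squared Frobenius norm is at most $2b^2/\ell$ by \eqref{sphere}. So $\eta=\sqrt{2\theta}$ works. Similarly, if $Y$ is centered and free from $\bQ_i$, then $\|\bQ_iY\bQ_i\|_2=\theta\|Y\|_2$. Hence the free analogue of \eqref{compress} holds with $\sqrt\theta$ in place of $\eta$.

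Let $\Delta_j$ be the supremum of $\E|\tr R-\varphi(\bR)|$ over products of multiplicity $L$ that use only the indices $1,\dots,j$. Then $\Delta_0=0$. In such a product, expand the factors with index $j$. The term without $Q_j$ contributes at most $\Delta_{j-1}$. The coefficients of the other terms have total absolute value at most $3^L$. By cyclicity, their traces have the form
\[
\tr(Q_jM_1\cdots Q_jM_r),\qquad 1\le r\le L,
\]
where the $M_i$ are products of multiplicity $L$ in smaller indices and are independent of $Q_j$. By \eqref{compress} and telescoping, this trace differs from $\theta\prod_i\tr M_i$ by at most $L\eta\theta$ in mean. The same argument applies to $\bR$. Therefore
\[
\Delta_j\le\Delta_{j-1}+3^LL\theta\,(\Delta_{j-1}+\eta+\sqrt\theta),
\]
and $\Delta_m\le(\eta+\sqrt\theta)\exp(3^LLm\theta)\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-W} and Theorem~\ref{thm-exact}}

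\begin{proof}[Proof of Proposition~\ref{prop-W}]
At $z=1$, the series \eqref{defF} equals $\sum_ju^j\ee^{\alpha j(1-u)}$. This gives \eqref{erlang}. Thus $W_k=W(k)$, where
\[
W(t)=\sum_{0\le j\le t}\frac{(\alpha(j-t))^j}{j!}\,\ee^{\alpha(t-j)}
\]
is continuous on $[0,\infty)$ and zero for $t<0$. Termwise differentiation, followed by integration, gives
\begin{equation}\label{delay}
W'(t)=\alpha\bigl(W(t)-W(t-1)\bigr)\quad(t>0,\ t\ne1),\qquad W(t)=1+\alpha\int_{t-1}^tW\quad(t\ge0).
\end{equation}
We have $W'(t)=\alpha\ee^{\alpha t}$ on $(0,1)$ and $W'(t)=\alpha\int_{t-1}^tW'$ for $t>1$. Hence $W'>0$.

Let $\alpha\ge1$ and $q=\ee^{-\rho}$, so that $\rho=\alpha(1-q)$. If $\alpha=1$ then $q=1$, and otherwise $\alpha\sqrt q=\rho/(2\sinh(\rho/2))\le1$. In both cases $q\le\alpha^{-2}$ and $\int_0^1\alpha q^y\,dy=1$.

The function $H(t)=q^tW'(t)/\alpha$ equals $\ee^{\alpha qt}\in[1,\ee]$ on $(0,1)$. For $t>1$ it satisfies $H(t)=\int_0^1\alpha q^yH(t-y)\,dy$. It is thus an average of its earlier values, and it stays in $[1,\ee]$. Integrating $W'=\alpha q^{-t}H$ over $(k-1,k)$ proves \eqref{increments} for $k\ge1$. The case $k=0$ holds because $W_0=1$.
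\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}]
By conditioning on the permutation and relabeling, it suffices to treat IS. Put $T=(I-Q_m)\cdots(I-Q_1)$ and $\bT=\bP_m\cdots\bP_1$. By \eqref{defF}, $F_k$ has degree $k$ and leading coefficient $f_0^{-k}$, it vanishes at zero for $k\ge1$, and
\begin{equation}\label{recF}
zF_k=\sum_{i=0}^kf_iF_{k+1-i}.
\end{equation}

\emph{The limiting inner product.} Apply Lemma~\ref{lem-free} to the cyclic schedule. For $0\le r\le m$ consider the formal series $\mathcal K_r(u)=\sum_{k\ge0}K_{km+r}u^k$. By part (b) and the definition,
\[
\bP_r\mathcal K_{r-1}=(1-\theta+\theta u)\mathcal K_r\quad(1\le r\le m),\qquad \mathcal K_0=1+u\mathcal K_m .
\]
Hence $u\bT\mathcal K_0=(1-\theta+\theta u)^m(\mathcal K_0-1)$. This says that $K_{km}=F_k^\theta(\bT)$, where $F_k^\theta$ is defined by \eqref{defF} with $(1-\theta+\theta u)^m$ in place of $f$. The coefficients of $F_k^\theta$ converge to those of $F_k$. By parts (a) and (c), for $j\le k$,
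\begin{equation}\label{Olimit}
\varphi\bigl(F_k^\theta(\bT)^*F_j^\theta(\bT)\bigr)=\bar\Omega_{jm}=F_j^\theta(1)\to W_j .
\end{equation}

Define a bilinear form on real polynomials by $\langle F_j,F_k\rangle=W_{\min\{j,k\}}$. With $F_{-1}=0$, the differences $F_k-F_{k-1}$ are orthogonal and have squared norms $W_k-W_{k-1}$. These numbers are positive. For $m\to\infty$ this is in Proposition~\ref{prop-W}, and for fixed $m\ge2$ the sets $\cS_t$ grow strictly. So the form is an inner product. By \eqref{Olimit} and Lemma~\ref{lem-compare}, for all polynomials $g,h$,
\begin{equation}\label{gram}
\varphi(g(\bT)^*h(\bT))\to\langle g,h\rangle,\qquad \langle g(T)v,h(T)v\rangle=\langle g,h\rangle+o_P(1).
\end{equation}
In particular, $\|zg\|\le\|g\|$. Put $E_k=F_k/W_k$. Since $\langle F_k,g\rangle=g(1)$ when $\deg g\le k$,
\begin{equation}\label{pyth}
\|g\|^2=1/W_k+\|g-E_k\|^2\qquad\text{if }\deg g\le k\text{ and }g(1)=1 .
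\end{equation}

\emph{The limiting iteration.} Let $h_0=1$, and let $h_{k+1}$ be the element of least norm in
\begin{equation}\label{limititer}
\operatorname{aff}\{h_{j_k},\dots,h_k,zh_k\}.
\end{equation}
Then $h_k(1)=1$, and we claim that $\deg h_k=k$. It suffices to show that $h_{k+1}\notin\operatorname{aff}\{h_{j_k},\dots,h_k\}$. The element of least norm in the latter set is $h_k$, so otherwise $h_{k+1}=h_k$. Then $\|zh_k\|\le\|h_k\|$ and uniqueness of the minimizer force $zh_k=h_k$, which is impossible.

The polynomials in \eqref{limititer} are therefore linearly independent. The minimizer depends continuously on them and on the inner product. The errors in \eqref{tkgk} come from the same recursion with the random form in \eqref{gram}. By induction their polynomials converge to $h_k$ in probability, and
\[
\err(x^k)\to\cE_{k,\tau}:=\|h_k\|^2\ge1/W_k .
\]

Suppose that $h_j=E_j$ for all $j\le k$. By \eqref{pyth}, $h_{k+1}=E_{k+1}$ if and only if $F_{k+1}$ lies in $\spn\{F_{j_k},\dots,F_k,zF_k\}$. By \eqref{recF}, this holds if and only if $f_i=0$ for $\tau<i\le k$. The condition is vacuous for $k\le\tau$. It always holds if $m$ is fixed and $\tau\ge m$. In all other cases with finite $\tau$ it fails at $k=\tau+1$.
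\end{proof}

\subsection{Proof of Theorem~\ref{thm-window}}
We show that the truncated iterates satisfy the exact recurrence \eqref{recF} up to its tail and a quadratic error, and that this recurrence amplifies errors only polynomially.

Write $K$ for the index $k$ of the theorem. By Theorem~\ref{thm-exact} we may assume $\tau<K$. Below, $C$ denotes absolute constants. Put
\[
c=\alpha\sqrt q\le1,\quad a_i=\frac{c^i}{i!},\quad \epsilon=\frac1{\tau!}\ge\sum_{i>\tau}a_i,\quad B_j=q^{j/2}F_j,\quad \zeta=\sqrt q\,\ee^\alpha z .
\]
By \eqref{recF} and \eqref{increments},
\begin{equation}\label{recB}
\zeta B_k=\sum_{i=0}^ka_iB_{k+1-i},\qquad 1\le\|B_j\|^2=q^jW_j\le\ee(j+1).
\end{equation}

\emph{Step 1: linear stability.} For a polynomial $g=\sum_{j\ge1}y_jB_j$ put $|g|^2=\sum_jy_j^2$. If $\deg g\le K$, then
\begin{equation}\label{normeq}
\tfrac12|g|\le\|g\|\le CK|g| .
\end{equation}
The upper bound follows from \eqref{recB}. For the lower bound write $g=\sum_{j\ge0}Y_j(F_j-F_{j-1})$. Then $y_j=q^{-j/2}(Y_j-Y_{j+1})$, and $\|g\|^2\ge\sum_jq^{-j}Y_j^2$ by \eqref{increments}.

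Let $S$ be the shift $B_j\mapsto B_{j+1}$, $j\ge1$, and let $S^*$ be its adjoint for $|\cdot|$. By \eqref{recB}, multiplication by $\zeta$ is the operator $\ee^{cS^*}S$. In particular, $|\zeta g|\le\ee|g|$. Expanding the exponentials gives the scalar identity
\[
y\ee^{cu}-u\ee^{cy}=\Bigl(1-\sum_{i,j\ge1}a_{i+j}u^iy^j\Bigr)(y-u).
\]
Substitute $y=S^*$, multiply by $S$ on the right, and use $S^*S=I$. As formal series in $u$,
\[
\ee^{cu}-u\zeta=\Bigl(I-\sum_{i\ge1}u^iN_i\Bigr)(I-uS),\qquad N_i=\sum_{j\ge1}a_{i+j}(S^*)^j .
\]
The operator norms of the $N_i$ sum to at most $\sum_{r\ge2}(r-1)/r!=1$. By induction, every coefficient of the inverse of either factor has norm at most one. Define polynomials $G_r$ of degree $r$ by $\sum_rG_ru^r=(\ee^{cu}-u\zeta)^{-1}$. We conclude that
\begin{equation}\label{green}
|G_rg|\le(r+1)|g|\qquad\text{whenever }g(0)=0 .
\end{equation}

\emph{Step 2: the perturbed recurrence.} Let $\cV_j=\{g:\deg g\le j,\ g(1)=0\}$, and define $\delta_j\in\cV_j$ by
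\[
B_j(1)h_j=B_j+\delta_j .
\]
Then $\delta_j=0$ for $j\le\tau+1$. The later windows do not contain $h_0$, so $\delta_j(0)=0$ for all $j$. By \eqref{recB},
\begin{equation}\label{relerr}
\|h_j-E_j\|\le\|\delta_j\|\,\|E_j\| .
\end{equation}
The polynomials $U_i=E_{i+1}-E_i$ with $0\le i<j$ form an orthogonal basis of $\cV_j$, and $B_j\perp\cV_j$. By \eqref{increments},
\begin{equation}\label{Ubound}
\|U_i\|^2=\frac{W_{i+1}-W_i}{W_iW_{i+1}}\ge\frac{\|E_i\|^2}{\ee(i+2)} .
\end{equation}
For $j\ge\tau$, let $\Pi_j$ and $\Pi_j^0$ be the orthogonal projections, for the norm $\|\cdot\|$, onto
\[
\spn\{h_{i+1}-h_i:j-\tau\le i<j\}\quad\text{and}\quad\spn\{U_i:j-\tau\le i<j\}.
\]
For $j<\tau$ set both to zero. The two spaces have dimension $\tau$ and lie in $\cV_j$. The first is the direction space of the search that produces $h_j$. Hence $\Pi_j\delta_j=0$.

For $k\ge\tau+1$ put
\[
t_k=\sum_{i=\tau+1}^ka_iB_{k+1-i}(1)\,(h_{k+1-i}-h_k),\qquad
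\tilde\delta_{k+1}=\zeta\delta_k-\sum_{i=1}^ka_i\delta_{k+1-i}+t_k .
\]
By \eqref{recB},
\[
B_{k+1}+\tilde\delta_{k+1}=B_k(1)\zeta h_k-\sum_{i=1}^ka_iB_{k+1-i}(1)h_{k+1-i}+t_k .
\]
The term $t_k$ cancels the iterates outside the window, and the value at $z=1$ is $B_{k+1}(1)$. After division by $B_{k+1}(1)$, this polynomial therefore lies in \eqref{limititer}. It follows that $\delta_{k+1}=(I-\Pi_{k+1})\tilde\delta_{k+1}$, that is,
\begin{equation}\label{forced}
\sum_{i=0}^ka_i\delta_{k+1-i}-\zeta\delta_k=r_k,\qquad r_k=t_k-\Pi_{k+1}\tilde\delta_{k+1}.
\end{equation}
With $r_k=0$ for $k\le\tau$, the solution of this recurrence is $\delta_{k+1}=\sum_{j\le k}G_{k-j}r_j$. Note that $r_j(0)=0$ and $\deg r_j\le j+1$.

\emph{Step 3: the forcing is small.} Let $\epsilon\le\Delta\le1$ and $\tau+1\le k<K$. Assume that $\|\delta_j\|\le\Delta$ for all $j\le k$. The norms $\|h_j\|$ are nonincreasing, so \eqref{recB} gives $\|t_k\|\le C\sqrt K\epsilon$. By Step 1,
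\[
\|\delta_{k+1}\|\le\|\tilde\delta_{k+1}\|\le CK\Delta .
\]
Then \eqref{relerr} and \eqref{Ubound} give $\|h_{i+1}-h_i-U_i\|\le CK^{3/2}\Delta\|U_i\|$ for $i\le k$. For two subspaces of equal finite dimension, the norm of the difference of their projections is the largest distance from a unit vector of one to the other. Since the $U_i$ are orthogonal and $\tau<K$,
\[
\|\Pi_j-\Pi_j^0\|\le CK^2\Delta\qquad(j\le k+1).
\]
As $\Pi_j\delta_j=0$, we obtain $\|\Pi_j^0\delta_j\|\le CK^2\Delta^2$ for $j\le k$.

The remainder $\delta_j-\Pi_j^0\delta_j$ lies in $\cV_{k-\tau}$ for $j\le k$. Both $\cV_{k-\tau}$ and $\zeta\cV_{k-\tau}$ lie in $\cV_{k+1-\tau}$, which $\Pi_{k+1}^0$ annihilates. Thus
\[
\|\Pi_{k+1}^0\tilde\delta_{k+1}\|\le\Bigl\|\zeta\Pi_k^0\delta_k-\sum_{i=1}^ka_i\Pi_{k+1-i}^0\delta_{k+1-i}+t_k\Bigr\|\le C(K^3\Delta^2+\sqrt K\epsilon).
\]
Here Step 1 applies to $\Pi_k^0\delta_k$, because $k-\tau\ge1$ and $U_i(0)=0$ for $i\ge1$. Replacing $\Pi_{k+1}^0$ by $\Pi_{k+1}$ costs at most $CK^3\Delta^2$. Therefore
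\[
\|r_k\|\le C(K^3\Delta^2+\sqrt K\epsilon),
\]
and the same bound holds for every earlier $r_j$.

\emph{Step 4: induction.} By \eqref{normeq}, \eqref{green} and \eqref{forced}, there is an absolute constant $C_1\ge1$ such that
\[
\|\delta_{k+1}\|\le CK^3\max_{j\le k}\|r_j\|\le C_1(K^6\Delta^2+K^4\epsilon).
\]
Take $\Delta=2C_1K^4\epsilon$ and $C_0=4C_1^2$. The hypothesis $C_0K^{10}\epsilon\le1$ gives $\epsilon\le\Delta\le1$ and $C_1K^6\Delta\le\frac12$. Hence $\|\delta_{k+1}\|\le\Delta$, and by induction $\|\delta_K\|\le\Delta$. Finally, \eqref{pyth} and \eqref{relerr} give
\[
W_K\cE_{K,\tau}\le1+\Delta^2=1+C_0K^8\epsilon^2 .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm-sweep}}
Normalize $\|x^0-x^*\|=1$.

(i) Condition on the sweeps, and let $R_1,\dots,R_J$ be their linear parts. For $I\subseteq\{1,\dots,J\}$ let $R_I$ be the product of the $R_j$ with $j\in I$, later sweeps standing to the left. Then
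\[
\hat x-x^*=\sum_Ic_IR_Iv,\qquad \sum_Ic_I=1,
\]
where the $c_I$ are bounded in probability. Concatenate the indices of the sweeps into a schedule of length $N\le km$. Each $\bR_I$ lies in $\cL_N$ and has $\chi(\bR_I)=1$. Apply Lemma~\ref{lem-compare} to the finitely many products $R_I^*R_{I'}$, and then use Lemma~\ref{lem-free}(a):
\begin{equation}\label{sweepbound}
\|\hat x-x^*\|^2=\Bigl\|\sum_Ic_I\bR_I\Bigr\|_2^2+o_P(1)\ge\frac1{\Omega_N}-o_P(1).
\end{equation}
Since $\Omega_N\le\bar\Omega_{km}\to W_k$, this proves (i).

(ii) \emph{TKGK under RR is a sweep method.} In \eqref{gs} we have $\|d_j\|\le2$ and $\gamma_j/\|u_j\|=\|x^{j+1}-x^j\|\le1$. Thus $\|u_j\|\ge\gamma_j\ge\|d_j\|^2/2$. It suffices to show that each $1/\|d_j\|$ is bounded in probability.

Suppose this holds for $j<k$. Then $x^k-x^*=\sum_Ic_IR_Iv$ as in (i), and $\|x^k-x^*\|\ge W_k^{-1/2}-o_P(1)$. Let $T$ be the linear part of $\cP_{\pi_k}$, and fix $r>k$. By \eqref{gram}, both $E_r(\bT)$ and $E_r(\bT)\bR_I$ have squared norm at most $1/W_r+o(1)$. By Lemma~\ref{lem-free}, their midpoint has squared norm at least $1/W_{r+k}-o(1)$. The parallelogram law gives
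\[
\|E_r(\bT)\bR_I-E_r(\bT)\|_2\le\eta_r+o(1),\qquad \eta_r=2\,(1/W_r-1/W_{r+k})^{1/2}.
\]
The polynomial $1-E_r(z)$ is divisible by $1-z$, and $d_k=(T-I)(x^k-x^*)$. Lemma~\ref{lem-compare} therefore yields a constant $C_r$ with
\[
\|x^k-x^*\|\le C_r\|d_k\|+W_r^{-1/2}+\eta_r\sum_I|c_I|+o_P(1).
\]
Now $W_r^{-1/2}\le W_{k+1}^{-1/2}<W_k^{-1/2}$, and $\eta_r\to0$ because $1/W_r$ converges. Taking $r$ large shows that $1/\|d_k\|$ is bounded in probability.

\emph{The bound.} Since $1/\Omega_{km}\le1$, \eqref{sweepbound} and Jensen's inequality give
\[
\E\,\err(x^k)\ge1/\mu_k-o(1),\qquad \mu_k=\E\,\Omega_{km}.
\]
Let $km<t\le(k+1)m$. Given the first $k$ permutations, $i_t$ is uniform. By Lemma~\ref{lem-free}(c), $\E\,\Omega_{t^-}=y_k$, where $y_k=(\mu_k-1)/(m\theta)$. Applying $\chi$ to Lemma~\ref{lem-free}(b) gives $\E\,\Omega_t-y_k=(\E\,\Omega_{t-1}-y_k)/(1-\theta)$. Hence
\[
\mu_{k+1}=y_k+(1-\theta)^{-m}(\mu_k-y_k),
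\]
and by induction $\mu_k\to W_k^{\rm RR}$.

\emph{Strictness.} For $k\ge1$, \eqref{delay} gives
\[
W_{k+1}=\ee^\alpha W_k-\alpha\int_0^1\ee^{\alpha(1-y)}W(k-1+y)\,dy>\ee^\alpha W_k-\frac{\ee^\alpha-1}{\alpha}(W_k-1).
\]
The inequality is Chebyshev's integral inequality for a strictly decreasing and a strictly increasing function. The last expression is increasing in $W_k$, and $W_1=W_1^{\rm RR}$. So $W_k>W_k^{\rm RR}$ for $k\ge2$.

If $\alpha>1$, the strictly increasing function $q^{-t}$ solves the differential equation in \eqref{delay} on all of $\R$, and $\alpha\int_{-1}^0q^{-t}\,dt=1$. The same computation gives $1/q>\ee^\alpha-(\ee^\alpha-1)/\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm-oracle}}
Attainment follows from Theorem~\ref{thm-exact} and $\err(x^k)\le1$. For the lower bound, consider an algorithm with $N$ queries, and put
\[
\nu=\ell-2N-3,\qquad \Gamma=\ee^{2(N+1)/\nu},\qquad \hat\theta=\Gamma b/\nu .
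\]
We prove that, if $\nu>0$ and $\hat\theta<1$,
\begin{equation}\label{finite}
\E\|\hat x-x^*\|^{-2}\le\Gamma\,\bar\Omega_N(\hat\theta).
\end{equation}
For $N=km$ and $b\to\infty$ we have $N/\ell\to0$. Then $\Gamma\to1$, $\hat\theta/\theta\to1$, and $\bar\Omega_{km}(\hat\theta)\to W_k$ by \eqref{Olimit}. So \eqref{finite} and Jensen's inequality imply the theorem.

By conditioning on the seed we may assume that the algorithm is deterministic. Let $(i_t,x_t)$ be its queries, and put $x_{N+1}=\hat x$. Answer $t$ is equivalent to $g_t=Q_{i_t}(x^*-x_t)$. Define
\begin{gather*}
V_t=\spn\{x_j,g_j:1\le j\le t\},\qquad V_t'=V_t+\R x_{t+1},\\
S_{i,t}=\spn\{x^*-x_j,\ g_j:1\le j\le t,\ i_j=i\}.
\end{gather*}
The space $S_{i,t}$ is invariant under $Q_i$, and $Q_iS_{i,t}\subseteq V_t$.

\emph{Step 1: conditional laws.} We use the following standard fact. Suppose that a law is invariant under a compact group and that a statistic is equivariant. Then the conditional law given the statistic is almost surely invariant under the stabilizer of its value. (Average any disintegration over the group.) Apply this successively to $g_1,g_2,\dots$, at each step restricting first to the maps that fix $x_t$ in (F1), or $x^*-x_t$ for the queried block in (F2). We obtain:
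\begin{itemize}
\item[(F1)] Given the first $t$ answers, the law of $(x^*,Q_1,\dots,Q_m)$ is invariant under simultaneous orthogonal transformations that fix $V_t$ pointwise.
\item[(F2)] Given $x^*$ and the first $t$ answers, the law of $(Q_1,\dots,Q_m)$ is invariant under conjugating any one $Q_i$ by an orthogonal map that fixes $S_{i,t}$ pointwise. Hence the restriction of $Q_i$ to $S_{i,t}^\perp$ is a uniformly distributed projection of known rank at most $b$.
\end{itemize}

Put $Z_t=\dist(x^*,V_t)^{-2}$ and $Z_t'=\dist(x^*,V_t')^{-2}$, so that $Z_0=1$. Steps 2 and 3 show inductively that these have finite expectations. Let $\psi$ be the linear functional that equals $1$ at $x^*$ and vanishes on the spaces $V_t$ and $V_t'$. Its squared norm is $Z_t$ on $\R x^*+V_t$ and $Z_t'$ on $\R x^*+V_t'$.

Let $M_t=\sum_i\|\psi|_{S_{i,t}}\|^2$, which is nondecreasing in $t$. We have $S_{i,t}\subseteq\R x^*+V_{\lambda_i(t)}$, the times $\lambda_i(t)$ are distinct, and $Z_t$ is nondecreasing. Therefore
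\begin{equation}\label{Mbound}
M_t\le\sum_{j=\max\{1,t-m+1\}}^tZ_j .
\end{equation}

\emph{Step 2: choosing a point.} By (F1), the component of $x^*$ in $V_t^\perp$ has a uniform direction, given its length and the answers. Let $\ell'=\dim V_t^\perp\ge\nu+3$. If $x_{t+1}\in V_t$, then $Z_t'=Z_t$. Otherwise $Z_t/Z_t'$ has the conditional law $\operatorname{Beta}(\frac{\ell'-1}2,\frac12)$, whose reciprocal has mean $(\ell'-2)/(\ell'-3)$. Thus
\begin{equation}\label{steppoint}
\E Z_t'\le(1+1/\nu)\,\E Z_t .
\end{equation}

\emph{Step 3: receiving an answer.} Let $\E_t$ denote expectation given $x^*$ and the first $t-1$ answers. We claim that
\begin{equation}\label{stepanswer}
\E_tZ_t\le(1+1/\nu)Z_{t-1}'+(b/\nu)\,\E_t(M_t-M_{t-1}).
\end{equation}
Write $i=i_t$, $S=S_{i,t-1}$ and $U=\R x^*+V_{t-1}'\supseteq S$. Let $D=\dim S^\perp$, and let $r\le b$ be the rank of $Q_i$ on $S^\perp$. If $x^*-x_t\in S$ or $r=0$, then $g_t\in V_{t-1}$ and the claim is immediate.

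Otherwise let $w\in U$ be the normalized component of $x^*-x_t$ in $S^\perp$. By (F2),
\[
Q_iw=\beta w+\sqrt{\beta(1-\beta)}\,\xi ,
\]
where $\beta$ has law $\operatorname{Beta}(\frac r2,\frac{D-r}2)$ and $\xi$ is an independent uniform unit vector in $(S+\R w)^\perp$. Note that $D-r\ge\nu+3-b>3$. Split $\xi=\xi_1+\xi_2$ with $\xi_1\in U$ and $\xi_2\in U^\perp$. Almost surely $\xi_2\ne0$, and then $x^*\notin V_t$ and
\[
\R x^*+V_t=U\oplus\R\xi_2,\qquad S_{i,t}=S\oplus\R w\oplus\R\xi .
\]
Since $Q_iw\in V_t$, we have $\psi(\xi)=-\sqrt{\beta/(1-\beta)}\,\psi(w)$. Consequently
\[
M_t-M_{t-1}=\frac{\psi(w)^2}{1-\beta},\qquad
Z_t-Z_{t-1}'=\frac{\bigl(\sqrt{\beta/(1-\beta)}\,\psi(w)+\psi(\xi_1)\bigr)^2}{\|\xi_2\|^2}.
\]
The restriction of $\psi$ to $U$ is fixed under $\E_t$. The cross term has mean zero by the symmetry $\xi_1\mapsto-\xi_1$. Let $\ell''=\dim U^\perp\ge\nu+3$. The beta moments, and the representation of $\xi$ as a normalized Gaussian vector, give
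\begin{gather*}
\E_t\frac{\beta}{1-\beta}=\frac r{D-r-2},\qquad \E_t\frac1{1-\beta}=\frac{D-2}{D-r-2},\\
\E_t\frac1{\|\xi_2\|^2}=\frac{D-3}{\ell''-2},\qquad \E_t\frac{\psi(\xi_1)^2}{\|\xi_2\|^2}\le\frac{Z_{t-1}'}{\ell''-2}.
\end{gather*}
These imply \eqref{stepanswer}. Since $\psi(w)^2\le Z_{t-1}'$, they also give the required integrability.

\emph{Step 4: summation.} Let $\Lambda=(1+1/\nu)^2$ and $y_t=\Lambda^{-t}\E Z_t$. By \eqref{steppoint} and \eqref{stepanswer},
\[
y_t\le y_{t-1}+(b/\nu)\,\E(M_t-M_{t-1}).
\]
Sum this inequality, and use \eqref{Mbound} and $\Lambda^{N+1}\le\Gamma$:
\[
y_t\le1+\frac b\nu\,\E M_t\le1+\hat\theta\sum_{j=\max\{1,t-m+1\}}^ty_j .
\]
Comparison with \eqref{Obar} gives $y_N\le\bar\Omega_N(\hat\theta)$. Finally $\hat x\in V_N'$, so
\[
\E\|\hat x-x^*\|^{-2}\le\E Z_N'\le\Lambda^{N+1}y_N\le\Gamma\,\bar\Omega_N(\hat\theta).
\]
This is \eqref{finite}, and the proof is complete.\qed

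\end{document}
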